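# Scaling the Ranks in Weighted Abstract Cut Packing Can Require Exponential Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick and Peis [MP11] obtain a polynomial algorithm for Weighted Abstract Cut Packing (WACP) by scaling the costs, having seen no way to scale the supermodular rank function. We ask how accurately a rank function can be divided by an integer Δ and rounded, if the result must be supermodular on the same lattice. For set functions on m elements, Iwata's scheme has error O(m²). We show that for abstract cuts the worst-case error is 2^Θ(m), for every Δ ≥ 2 and every method of rounding. The hard lattices have nested cuts, and the bound concerns the rank function rather than the polyhedron it defines. For schemes that round each rank separately, we determine the optimal error on every finite lattice, up to a constant factor and an additive 1. Such schemes achieve error O(m²) on semimodular lattices of cuts and on the lattices of the packing variant of the model, and O(m³) on the minimal vertex cuts of an undirected graph.

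## 1 Introduction

### 1.1 Overview

A scaling algorithm solves a coarse integral copy of its instance and then refines the solution. The coarse copy has to belong to the same class as the original. This is a real requirement for submodular data, since ordinary rounding destroys submodularity.

Iwata [Iwa97] met the requirement for set functions by adding a strictly submodular function before rounding. On m elements this costs O(m²) units of the coarse scale. The idea led to the relaxation used in [FIM02], and it remains in use [Har26]. A similar correction repairs approximately submodular set functions [CDK20].

The lattice polyhedra of Hoffman and Schwartz [HS78] have their rank function on a lattice that need not be distributive. Those of modular characteristic reduce to submodular flows [FP12], where Iwata's scheme is available. For the general case, McCormick and Peis [MP11, Section 3.3] remark that they see no way to scale the ranks, and they scale the costs instead.

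We ask whether a good scaled rank function even exists. Our main result is that it need not: every integral supermodular approximation can be exponentially far off. We also identify exactly which lattices admit a good scheme like Iwata's, and find such schemes for several non-distributive classes.

### 1.2 The Scaling Problem

Let |E| = m. A *cut lattice* is a family L of distinct subsets of E, called cuts, with a lattice order (L, ⪯, ∧, ∨) satisfying

- (C1) D ⪯ T ⪯ U implies D ∩ U ⊆ T, and
- (C2) (D ∨ T) ∪ (D ∧ T) ⊆ D ∪ T.

A *rank function* is a supermodular r: L → Z₊. WACP is the dual of the linear program

(P)  min { cᵀx | x(D) ≥ r(D) for all D ∈ L, x ≥ 0 }.

The other variant in [HS78] keeps (C1) and requires each function D ↦ [e ∈ D] to be supermodular. We call such an L a *packing lattice*. Its ranks are submodular, so they are scaled after a change of sign.

**Definition 1.1.** Let Δ ≥ 2 be an integer. A *Δ-scaling* of r is a supermodular r′: L → Z. Its *error* is max_D |r′(D) − r(D)/Δ|.

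**Theorem 1.1.** For all k ≥ 1 and Δ ≥ 2 there are a cut lattice on m = 1300k + 20 elements and a rank function r, with log max r = O(m + log Δ), such that every Δ-scaling of r has error at least 2ᵏ/(20(64k)⁸). Every rank function on a cut lattice has a Δ-scaling with error at most 2ᵐ. Hence the worst-case error is 2^Θ(m).

We have not optimized the constants. The theorem keeps the lattice fixed and measures error on all cuts, including those that are redundant in (P). Section 5 discusses this restriction.

An algorithm that sees ranks through an oracle would like to round them one at a time. A *pointwise scheme* with error K consists of maps F_D: Z₊ → Z with |F_D(v) − v/Δ| ≤ K, such that D ↦ F_D(r(D)) is supermodular for every rank function r.

Write

∂g(D,T) = g(D ∨ T) + g(D ∧ T) − g(D) − g(T)

for the *excess* of g. Call g *strict* if ∂g(D,T) ≥ 1 for all incomparable D and T. Let σ(L) be the least value of max g − min g over all strict g: L → R.

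**Example 1.1.** On the Boolean lattice, g(D) = |D|²/2 has excess |D∖T|·|T∖D|. Thus σ ≤ m²/2, which is the estimate behind Iwata's scheme.

**Theorem 1.2.** For every finite lattice L and Δ ≥ 2 there is a pointwise scheme with error at most σ(L) + 1. Every pointwise scheme has error at least σ(L)/24, even if it is only required to work for monotone rank functions.

**Theorem 1.3.** Every finite lattice has σ(L) ≤ |L| − 1. Moreover:

1. σ(L) ≤ 12m² if L is an upper or lower semimodular cut lattice;
2. σ(L) ≤ 3m² if L is a packing lattice;
3. σ(L) ≤ 3m³ if L is the lattice of minimal s-t vertex cuts of an undirected graph with m vertices besides s and t.

Thus the two variants of the Hoffman–Schwartz model behave differently: packing ranks can always be scaled with quadratic error, and covering ranks cannot.

## 2 Preliminaries

In any lattice, the indicators D ↦ [T ⪯ D] and D ↦ [D ⪯ T] are supermodular.

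In a cut lattice, (C1) and (C2) make each function D ↦ [e ∈ D] submodular. Hence the size |D| has excess at most 0. We call a pair *modular* if this excess is 0. In that case every function [e ∈ D] has excess 0 on the pair. Along a chain each element enters at most once and leaves at most once, so chains have at most 2m steps.

On a box in Zⁿ, the excess of a unit square is a mixed second difference. A function on the box is supermodular iff all these differences are non-negative. The excess of a two-dimensional rectangle is the sum of the excesses of its unit squares.

## 3 Pointwise Scaling

### 3.1 The Optimal Error

*Proof of Theorem 1.2.* The upper bound is Iwata's argument. Take a strict g with values in [0, σ(L)], and put F_D(v) = ⌊v/Δ + g(D)⌋. On an incomparable pair the excess is at least 1 before rounding, and rounding lowers it by less than 2. The result is an integer, so it is non-negative. Comparable pairs always have excess 0.

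For the lower bound, let (F_D) be a scheme with error K. Choose a sequence n → ∞ along which

(1/n) Σ_{v<n} (F_D(v) − v/Δ)

converges for every D, and call the limit g(D). Then |g| ≤ K. The summands are bounded, so shifting v by a constant does not change the limit.

Fix incomparable D and T. For v, p, q ∈ Z₊, the function v + p[D ⪯ ·] + q[T ⪯ ·] is a monotone rank function. Therefore

s(v,p,q) := F_{D∨T}(v+p+q) + F_{D∧T}(v) − F_D(v+p) − F_T(v+q) ≥ 0.

For fixed p and q, the average of s over v tends to ∂g(D,T).

Let a = ⌊Δ/2⌋ and d(v) = F_{D∨T}(v+a) − F_{D∨T}(v). Then

d(v+q) − d(v) = s(v,a,q) − s(v,0,q) − s(v,a,0) + s(v,0,0).

So |d(v+q) − d(v)| is at most the sum of these four values of s.

Now average over q = 0, a, …, (P−1)a. By telescoping, the average of d(v+q) is within 2K/P of a/Δ ∈ [1/3, 1/2]. Since d(v) is an integer, the average of |d(v+q) − d(v)| is at least 1/3 − 2K/P. Averaging over v and then letting P → ∞ gives 4∂g(D,T) ≥ 1/3. Thus 12g is strict, and σ(L) ≤ 24K. ∎

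### 3.2 Lattices with Small Error

Let φ: L → Z be strictly increasing, and let D and T be incomparable. Write φ∨ and φ∧ for the values of φ at their join and meet. Expanding gives

∂(φ²) = (φ(T) − φ∧)(φ∨ − φ(T) + φ(D) − φ∧) + (φ∨ + φ(D)) ∂φ.

In the first product, the first factor is at least 1 and the second is at least 2. Hence

∂(φ²) ≥ 2 + (φ∨ + φ(D)) ∂φ.  (1)

**Lemma 3.1.** If α, β: L → {0,…,R} are supermodular and α − β is strictly increasing, then σ(L) ≤ 3R².

*Proof.* Put φ = α − β. Then |φ| ≤ R and |∂φ| ≤ ∂α + ∂β. By (1), the function φ²/2 + R(α + β) is strict. Its values lie in [0, 3R²]. ∎

*Proof of Theorem 1.3.* For the general bound, let g(D) be the number of lattice elements U ⪯ D. This is a sum of supermodular indicators. On an incomparable pair D, T, the indicator for U = D ∨ T has excess 1, so g is strict.

(1) Let ρ ≤ 2m be the height function. If L is lower semimodular, then ρ is supermodular; apply Lemma 3.1 with α = ρ and β = 0. If L is upper semimodular, then ρ is submodular; take α = 0 and β = 2m − ρ.

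(2) Ignore elements that lie in no cut. The cuts containing e are closed under ∧ and ∨, so by (C1) they form an interval [U_e, V_e]. For any D, supermodularity puts e in D ∧ U_e or in D ∨ U_e. Thus U_e ⪯ D or D ⪯ V_e, and

[e ∈ D] = [U_e ⪯ D] + [D ⪯ V_e] − 1.

Let α(D) = Σ_e [U_e ⪯ D] and β(D) = Σ_e [D ⪯ V_e]. Both are supermodular, and α − β is non-decreasing. If α − β agrees on two comparable cuts, then so do all these indicators, and the cuts are equal. Lemma 3.1 applies with R = m.

(3) Let A(D) be the component of s in G − D. A minimal cut D is the neighbor set of A(D). The minimal cuts form a lattice when ordered by inclusion of the sets A(D) [Esc72]. The meet D ∧ T is the neighbor set of the component of s in G − (D ∪ T), and the join is described in the same way using t. This gives (C2). For (C1), a vertex of D ∩ U has a neighbor in A(D) ⊆ A(T) and lies outside A(U) ⊇ A(T), so it is in T.

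We claim that A(D ∨ T) = A(D) ∪ A(T) for modular pairs. Otherwise A(D ∨ T), being connected, has a vertex v outside A(D) ∪ A(T) that is adjacent to, say, A(D). Then v ∈ D and v ∉ D ∨ T, so modularity gives v ∈ D ∧ T and v ∉ T. But now v has a neighbor in A(D ∧ T) ⊆ A(T). Hence v ∈ A(T), a contradiction.

Put φ(D) = |A(D)| − (m+1) ∈ [−m, 0]. By the claim, ∂φ ≤ 0 on modular pairs. So (1) gives ∂(φ²) ≥ 2 on those that are incomparable. On the remaining incomparable pairs, ∂(φ²) ≥ −2m² and the size has excess at most −1. Therefore φ²/2 − (m²+1)|D| is strict, and its range is at most 3m³. ∎

The general bound and Theorem 1.2 prove the upper bound in Theorem 1.1.

## 4 The Lower Bound

A large σ(L) rules out only pointwise schemes. A rounding that inspects all of r need not be strict anywhere, so Theorem 1.1 needs a further obstruction. The proof has four steps.

- **Step 1:** Build a two-dimensional cut lattice Π in which one pair bounds the total excess of exponentially many small grids.
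- **Step 2:** Build a function Φ whose linear relations cannot be met by any integral function near Φ/2.
- **Step 3:** Encode Φ in a rank function on Π⁵.
- **Step 4:** Show that an accurate scaling satisfies those relations exactly on some product of grids.

### 4.1 Step 1: A Lattice with Exponentially Many Grids

Let k ≥ 1, Q ≥ 2 and N = 2ᵏQ. For 0 ≤ τ < 2ᵏ, define

o(τ) = (τQ, (2ᵏ−1−τ)Q) and B_τ = o(τ) + {0,…,Q}².

These grids lie along the antidiagonal of {0,…,N}².

**Lemma 4.1.** There is a set Π ⊆ {0,…,N}², containing the four corners and every B_τ, that is a lattice under the componentwise order. There is also an injective map S from Π to the non-empty subsets of a set of size 4k + 4Q + 4. They have the following properties.

- (A1) The sets S(p) satisfy (C1) and (C2).
- (A2) |S(p)| is a function of p₁ plus a function of p₂. Its excess is 0 on pairs whose join and meet in Π are the componentwise maximum and minimum, and at most −1 on all other pairs.
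- (A3) If f is supermodular on Π, then the excesses of all unit squares of all B_τ sum to at most f(N,N) + f(0,0) − f(N,0) − f(0,N).

The set Π comes from the Whitney decomposition of a square along a diagonal. Its chains are short because distant parts of that diagonal are incomparable and can share elements.

*Proof.* It is convenient to use the coordinates x = p₁ and y = N − p₂. Then (x,y) ⪯ (x′,y′) means x ≤ x′ and y ≥ y′. Exchanging x and y reverses this order.

*The lattice.* For 0 ≤ l ≤ k, the *dyadic intervals* of level l are [i·2ᵏ⁻ˡQ, (i+1)·2ᵏ⁻ˡQ] for 0 ≤ i < 2ˡ. We call i the *index*, and we call those of level k *blocks*. Two dyadic intervals whose interiors meet are nested.

Let 𝓘 consist of the dyadic intervals and of all intervals with integer endpoints inside a block, including single points. This family contains [0,N] and is closed under non-empty intersection. So each integer interval J ⊆ [0,N] lies in a least member of 𝓘, and this member is dyadic if J ∉ 𝓘.

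Let Π consist of the pairs (x,y) that are the endpoints, in either order, of a member of 𝓘. The grids B_τ are the products of a block with itself.

Given (x,y) and (x′,y′) in Π, put x* = max(x,x′) and y* = min(y,y′). If (x*,y*) ∈ Π, then it is their join. This holds whenever x* ≤ y*, because then [x*,y*] = [x,y] ∩ [x′,y′] ∈ 𝓘.

Otherwise y* < x*, and we let [a,b] be the least member of 𝓘 containing [y*,x*]. Every upper bound in Π spans a member of 𝓘 containing [y*,x*], so the join is (b,a). Meets exist by symmetry.

*The cuts.* Give each v ∈ {0,…,N} a set Λ(v) of labels, consisting of:

- the label "low" if v < N, and the label "high" if v > 0;
- the label (level l, i mod 2), for each dyadic interval of level l and index i that has v in its interior;
- the label (offset j, i mod 2), if v = iQ + j with 0 < j < Q.

There are 2k + 2Q + 2 possible labels. Let S(x,y) be the union of Λ(x) and Λ(y), taken in two disjoint copies of the label set.

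The map Λ is injective. The first two labels identify 0 and N. For any other v, the parities determine the nested dyadic intervals with v in their interior. If the smallest of them is a block, the offset label gives v. If not, v is its midpoint.

*Proof of (C2) and (A2).* Suppose [y*,x*] ∉ 𝓘, and let [a,b] be as above. We claim that

Λ(b) ⊆ Λ(x*) and Λ(a) ⊆ Λ(y*).

This is clear for "low" and "high", since a ≤ y* < x* ≤ b. The points a and b have no offset labels. A dyadic interval with b in its interior must contain [a,b], and so it has x* in its interior. The same argument applies to a and y*. This proves the claim, and its mirror image holds for meets.

Now extend S to the whole grid by the same formula. On the grid, membership of each label is a modular function. Passing from the componentwise join or meet to the one in Π can only delete labels. By injectivity, it deletes at least one whenever the point moves. This gives (C2) and (A2).

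*Proof of (C1).* Let (x,y) ⪯ (x′,y′) ⪯ (x″,y″). By symmetry it suffices to consider a label in Λ(x) ∩ Λ(x″). The cases "low" and "high" are immediate.

For any other label, x and x″ are interior to dyadic intervals I and I″ that have the same level and the same index parity. A member of 𝓘 with an endpoint interior to I is contained in I. Hence y ∈ I, and likewise y″ ∈ I″.

If I ≠ I″, then equal parity makes them disjoint, and x ≤ x″ puts I on the left. This contradicts y ≥ y″. So I = I″, and x′ is interior to I. For an offset label we even get x = x′ = x″. In both cases the label belongs to Λ(x′).

*Proof of (A3).* For a dyadic interval I = [a,c], put

δ(I) = f(c,a) + f(a,c) − f(a,a) − f(c,c).

If I is not a block and b is its midpoint, then

δ(I) − δ([a,b]) − δ([b,c]) = ∂f((b,a),(c,b)) + ∂f((a,b),(b,c)) ≥ 0.

Hence the values of δ on the blocks sum to at most δ([0,N]). On a block, δ is the total excess of the unit squares in the corresponding grid. In the original coordinates, δ([0,N]) is the bound in (A3). ∎

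**Corollary 4.1.** For each k ≥ 1 there is a cut lattice on 4k + 12 elements on which every pointwise scheme has error at least 2ᵏ/12, even for monotone rank functions.

*Proof.* Take Q = 2. There are 4·2ᵏ unit squares, so (A3) gives σ(Π) ≥ 2ᵏ⁺¹. Apply Theorem 1.2. ∎

### 4.2 Step 2: A Rigid Function

Group the coordinates of Z²ᵈ into the *planes* (1,2), (3,4), and so on. A function on a box is *flat in a plane* if, once all other coordinates are fixed, it is a function of the plane's first coordinate plus a function of its second. Equivalently, all unit squares in that plane have excess 0.

A function is *flat* if it is flat in every plane. Flatness is preserved by linear combinations, and by applying an arbitrary map to each coordinate separately. We write **0** and **1** for the all-zeros and all-ones vectors.

The next lemma is a small instance of the known fact that line sums of three-way arrays can encode multiplication by constants (see [DO06]).

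**Lemma 4.2.** There is a flat w₀: {0,1}⁶ → Z with w₀(**0**) = 1 and w₀(**1**) = −2 such that every flat u vanishing on the zeros of w₀ satisfies u(**1**) = −2u(**0**).

*Proof.* Number the points (0,0), (1,1), (1,0), (0,1) of a plane as 0, 1, 2, 3, and give them the signs +, +, −, −. Multiply each value of a function by the signs of its three points. This identifies flat functions with 4×4×4 arrays whose line sums all vanish. The values at **0** and **1** become the entries 000 and 111.

Define an array on {0,1,2}³ by the following table, with zeros elsewhere.

| Position | 000 | 001 | 101 | 100 | 110 | 210 | 211 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|---|
| Value | 1 | −1 | 1 | −1 | 1 | −1 | 1 | 1 | −2 |

If its entries are v_{hij}, extend it to Σ v_{hij} (e_h − e₃) ⊗ (e_i − e₃) ⊗ (e_j − e₃). All line sums of the extension vanish, so it defines a flat w₀.

Consider the eight lines

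00∗, ∗01, 10∗, 1∗0, ∗10, 21∗, 0∗1, ∗11.

On each of them the table entries already sum to zero, so all its other entries vanish.

Suppose the array of u has entry z at 000. The first six lines successively give it the entries −z, z, −z, z, −z, z at 001, 101, 100, 110, 210, 211. The seventh line gives z at 011. The eighth then gives −2z at 111. ∎

From now on, Q = 64k and Ω = {0,…,Q−1}.

**Lemma 4.3.** There is a flat Φ: Ω⁸ → Z₊ with log max Φ = O(k) and the following property. If θ ∈ [1/3, 1/2], and H: Ω⁸ → Z is flat and vanishes on the zeros of Φ, then max |H − θΦ| ≥ 2ᵏ/6.

*Proof.* Let cl: Z⁶ → {0,1}⁶ move each coordinate to the nearer of 0 and 1. On Ω⁶ define the flat function

w(ξ) = 1 + Σ_{l=0}^{k−1} (−2)ˡ (w₀(cl(ξ − l**1**)) − 1).

On the cube C_l = l**1** + {0,1}⁶, the terms after l vanish. The terms before l, together with the initial 1, sum to (−2)ˡ. Therefore

w(ξ) = (−2)ˡ w₀(ξ − l**1**) for ξ ∈ C_l.

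List the zeros of w in C₀, …, C_{k−1} as ζ(0), …, ζ(Q−1), with repetitions as needed. Put M₁ = Q·max|w|. For ξ ∈ Ω⁶ and (b,c) ∈ Ω², set

Φ(ξ,b,c) = b·w(ξ) + M₁ Σ_{i=1}^{6} [ξ_i ≠ ζ_i(c)].

This function is flat in all four planes. It vanishes when ξ = ζ(c), and it is positive otherwise by the choice of M₁.

Given H, put u(ξ) = H(ξ,1,c) − H(ξ,0,c). Flatness in the fourth plane makes u independent of c. Thus u is integral and flat, and it vanishes at every ζ(c). Applying Lemma 4.2 on each cube gives u(k**1**) = (−2)ᵏu(**0**).

The corresponding difference for θΦ is θw, and

|u(k**1**) − θw(k**1**)| = 2ᵏ |u(**0**) − θ| ≥ 2ᵏ/3.

The left side is at most 2·max|H − θΦ|. ∎

### 4.3 Step 3: The Rank Function

Let L = Π⁵ ⊆ {0,…,N}¹⁰, with one plane for each factor. The cut S(X) of X ∈ L is the union of its five cuts, taken on disjoint ground sets. Conditions (C1) and (C2) hold factor by factor. Hence L is a cut lattice with

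m = 5(4k + 4Q + 4) = 1300k + 20.

On the full grid {0,…,N}¹⁰ define

F(X) = X₉X₁₀ · Φ(X₁ mod Q, …, X₈ mod Q) + M₂ Σ X_iX_j.

The sum runs over pairs i < j in different planes, and M₂ = 2N²·max Φ.

The function F is non-negative. It is also supermodular on the grid, because its unit squares have:

- excess 0 in the first four planes;
- excess equal to a value of Φ in the fifth plane;
- excess at least M₂ − 2N²·max Φ = 0 for every other pair of coordinates.

Put M₃ = 2·max F, and for X ∈ L let

r₀(X) = F(X) + M₃(m − |S(X)|) and r = ⌊Δ/2⌋·r₀.

**Lemma 4.4.** The function r is a rank function on L, and log max r = O(m + log Δ).

*Proof.* It is integral and non-negative, and its size is clear from the construction. Consider a pair in L. If its join and meet are the componentwise ones, then ∂F ≥ 0 and ∂|S| = 0. Otherwise (A2) gives ∂|S| ≤ −1, while ∂F ≥ −M₃. In both cases ∂r₀ ≥ 0. ∎

A *j-slice* of L is a copy of Π obtained by fixing all factors except the j-th. By (A2) and the definition of F:

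- (S1) On a j-slice with j ≤ 4, r₀ is a sum of two functions of one coordinate each.
- (S2) On a 5-slice, r₀ is such a sum plus X₉X₁₀·Φ(X₁ mod Q, …, X₈ mod Q).

### 4.4 Step 4: Finding an Exact Copy

*Proof of the lower bound in Theorem 1.1.* Suppose that r′ is a Δ-scaling of r with error K < 2ᵏ/(20Q⁸). Write r/Δ = θr₀, where θ = ⌊Δ/2⌋/Δ ∈ [1/3, 1/2].

Choose τ₁, …, τ₅ independently and uniformly from {0,…,2ᵏ−1}. For η ∈ Ω¹⁰, let

R(η) = r′((o(τ₁), …, o(τ₅)) + η).

The argument of r′ lies in L, and its residue modulo Q is η.

A *test* consists of a plane j and values η′ ∈ Ω⁸ for the other eight coordinates. When j = 5, we allow only those η′ with Φ(η′) = 0. The test *fails* if, with these values fixed, some unit square in plane j has non-zero excess for R. There are at most 5Q⁸ tests.

Fix a test and all τ_i with i ≠ j. These data determine a j-slice. By (S1) or (S2), the corner expression in (A3) is zero for r on this slice. It is therefore at most 4K for r′.

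The excesses of r′ are non-negative integers. So (A3) shows that at most 4K of the 2ᵏ grids in the slice contain a unit square of non-zero excess. Thus the test fails with probability at most 4K/2ᵏ. Since 5Q⁸·4K/2ᵏ < 1, some choice of τ₁, …, τ₅ passes every test.

For that choice, define H on Ω⁸ by

H(η′) = R(η′,1,1) + R(η′,0,0) − R(η′,1,0) − R(η′,0,1).

This function is integral. The tests with j ≤ 4 show that it is flat, and those with j = 5 show that it vanishes on the zeros of Φ.

By (S2), the same second difference of θr₀ equals θΦ. Hence max|H − θΦ| ≤ 4K. Lemma 4.3 now gives K ≥ 2ᵏ/24, contrary to our assumption on K. ∎

## 5 Final Thoughts

The ranks of a general WACP instance cannot be scaled on its own lattice with subexponential error. Polynomial error is possible for semimodular cut lattices, for minimal vertex cuts, and for all packing lattices.

Our lower bound does not extend to a statement about polyhedra. In our example, a cut that properly contains another has smaller rank, so all rows except the 2¹⁰ corner cuts are redundant in (P). A method that changes the lattice, or allows large errors on redundant rows, is therefore not excluded. Can every lattice polyhedron be scaled with polynomial error in this weaker sense? A first case to settle is whether σ(L) is polynomial when no cut contains another, as it is for minimal vertex cuts.

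Finally, Corollary 4.1 excludes good pointwise schemes for the monotone ranks of Frank's greedy algorithm [Fr99]. The rank function in Theorem 1.1 is not monotone. Do monotone ranks always have a good scaling of some other kind?

## References

[CDK20] F. Chierichetti, A. Dasgupta and R. Kumar. On additive approximate submodularity. arXiv:2010.02912, 2020.

[DO06] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17, 2006.

[Esc72] F. Escalante. Schnittverbände in Graphen. *Abh. Math. Sem. Univ. Hamburg* 38, 1972.

[FIM02] L. Fleischer, S. Iwata and S. T. McCormick. A faster capacity scaling algorithm for minimum cost submodular flow. *Math. Program.* 92, 2002.

[FP12] S. Fujishige and B. Peis. Lattice polyhedra and submodular flows. *Japan J. Indust. Appl. Math.* 29, 2012.

[Fr99] A. Frank. Increasing the rooted-connectivity of a digraph by one. *Math. Program.* 84, 1999.

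[Har26] T. Harks. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757, 2026.

[HS78] A. J. Hoffman and D. E. Schwartz. On lattice polyhedra. In *Combinatorics (Keszthely, 1976)*, North-Holland, 1978.

[Iwa97] S. Iwata. A capacity scaling algorithm for convex cost submodular flows. *Math. Program.* 76, 1997.

[MP11] S. T. McCormick and B. Peis. A primal-dual algorithm for weighted abstract cut packing. In *Proceedings of IPCO*, 2011.
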